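# Which Classes Should a Model Observe? Tight Approximability of Locus Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on a few classes can output many more if its $\arg\max$ is replaced by a Fréchet mean in a metric on the labels. The central design problem for this adaptor is to choose the fewest observed classes from which all $N$ labels can be reached. This problem was known to be NP-hard and had no general approximation guarantee. We determine its approximability.

Suppose that some $k$ classes reach every label with margin $\gamma$. We efficiently find $\widetilde O(k/\gamma^2)$ classes that do so with margin $\gamma/2$. For metrics of negative type, including class hierarchies and Euclidean class embeddings, $\widetilde O(k/\gamma)$ classes suffice. For embeddings in $\mathbb R^r$, $\widetilde O(kr)$ classes suffice with no loss of margin.

All three exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for algorithms whose output may have no margin at all. In particular, minimum locus covers and minimum identifying covers are NP-hard to approximate within $N^{1-\varepsilon}$, both for unweighted graphs and for unit vectors.

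## 1 Introduction

Large label spaces force a choice before any model is trained: data can be collected for only some of the classes. Roberts et al. [1] showed that this choice need not limit what the model can output. Their adaptor, Loki, uses the predicted probabilities of the observed classes as weights in a Fréchet mean over the whole label space. Well-chosen observed classes can put every label within reach. Such a set is called a *locus cover*.

Which classes should be observed? Roberts et al. answer this question for trees in which every vertex is a label, for rectangular grids, and for complete graphs. They also prove that the exact problem is NP-hard. The geometries used in their experiments remain open. For phylogenetic trees they give a heuristic with no size guarantee, and they give no cover construction for class embeddings. Their hardness result for identifying covers also leaves out unweighted graphs.

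We show that the answer is governed by the *margin* with which labels are reached and by the geometry of the label space. One reweighting algorithm gives the factors in Table 1, and none of them can be improved by a polynomial factor.

| Label metric | Factor achieved | Factor ruled out | Hard instances |
|---|---|---|---|
| Arbitrary, margin $\gamma$ | $O(\gamma^{-2}\log^2N)$ | $\gamma^{-2+\varepsilon}$ | unweighted graphs |
| Negative type, margin $\gamma$ | $O(\gamma^{-1}\log N)$ | $\gamma^{-1+\varepsilon}$ | unit vectors |
| Subset of $\mathbb R^r$ | $O(r\log N)$ | $r^{1-\varepsilon}$ | unit vectors |
| Arbitrary, no margin | $N$ | $N^{1-\varepsilon}$ | either |

**Table 1.** Approximability of minimum locus covers. In the first two rows the algorithm gives up half of the margin. The lower bounds allow it to give up all of it.

We also bound the number of randomly observed classes needed for a cover. Finally, although the best *next* class can be found efficiently [1], the best *batch* of classes is NP-hard to approximate within $N^{1-\varepsilon}$.

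## 2 Background

We fix notation and then discuss earlier work.

**Problem Setting.** The labels form a metric space $(\mathcal Y,d)$ with $N\ge2$ points and diameter $D$. The input is the rational matrix of squared distances, whose rank we call $\rho$. For points in $\mathbb R^r$ we have $\rho\le r+2$. We write $\Delta(\Lambda)$ for the probability vectors on a set $\Lambda\subseteq\mathcal Y$ of observed labels.

**Locus of the Fréchet Mean.** Given $w\in\Delta(\Lambda)$, Loki outputs a minimizer over $y\in\mathcal Y$ of
$$\Psi_w(y)=\sum_{\lambda\in\Lambda}w_\lambda\, d^2(y,\lambda).$$
The *locus* $\Pi(\Lambda)$ consists of the labels that minimize $\Psi_w$ for some such $w$. Following [1], $\Lambda$ is a *locus cover* if $\Pi(\Lambda)=\mathcal Y$. It is *identifying* if each label is the unique minimizer for some weights.

**Negative Type.** A metric has negative type if $\sqrt d$ embeds isometrically in Hilbert space. All Euclidean and $\ell_1$ metrics have negative type [2]. This includes trees, phylogenetic trees, grids, and unweighted complete graphs.

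### 2.1 Relation to Prior Work

**Loci and Zero-Shot Learning.** The locus was introduced for phylogenetic data by Nye et al. [3]. On unit-norm class embeddings, Loki is essentially the convex-combination rule of Norouzi et al. [4]. The closest work to ours is [1], which defines the covering problems studied here.

**Selecting Representative Points.** Our algorithm uses the reweighting method of Clarkson [5] and Brönnimann and Goodrich [6]. Related selection problems include approximating a convex hull by few input points [7] and nearest-neighbor condensing, for which margin-dependent approximation and hardness bounds are known [8].

**Sparse Mixtures.** The rate $\gamma^{-2}$ is familiar from Maurey's lemma [9] and from sparse strategies in games [10, 11]. Known matching bounds exhibit instances with no sparse solution [12, 13]. *In our satisfiable instances a very small cover exists, and the difficulty is to find one.* Our $\gamma^{-1}$ estimate composes Maurey's argument with a perceptron covering argument in the style of Zhang [14]. A similar rate arises from vector balancing [15].

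**Hardness of Sparsity.** The classical bounds for sparse solutions of linear systems [16, 17] give subpolynomial factors. We need a stronger statement with additional structure, so we prove one as a tool (Lemma A.1). It combines local distributions [18], decoding from short consistent lists [19], dispersers in hardness reductions [20], self-composition [21], and the expanders of [22]. Our claims of novelty concern the theorems about locus covers.

## 3 Framework

We introduce margins and then express covers as hitting sets.

### 3.1 Covers with a Margin

**Definition 3.1 ($\gamma$-cover).** Let $\gamma\in[0,1]$. A set $\Lambda$ is a *$\gamma$-cover* if every $y\notin\Lambda$ has weights $w\in\Delta(\Lambda)$ such that
$$\Psi_w(z)-\Psi_w(y)\ge\gamma D^2\qquad\text{for all }z\ne y.$$
The least size of a $\gamma$-cover is $\kappa_\gamma$.

The $0$-covers are exactly the locus covers. A set is identifying exactly when it is a $\gamma$-cover for some $\gamma>0$. The margin measures tolerance to estimation error: if $w$ has margin $\gamma$ for $y$, then Loki outputs $y$ for every $w'$ with $\|w'-w\|_1<\gamma$.

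### 3.2 Covers as Hitting Sets

For $z\ne y$, define the advantage of $y$ over $z$ at $\lambda$ by
$$a_{y,z}(\lambda)=\frac{d^2(z,\lambda)-d^2(y,\lambda)}{D^2}\in[-1,1].$$
Let $\mathcal F_y=\operatorname{conv}\{a_{y,z}:z\neq y\}$. For $f\in\mathcal F_y$, put
$$S_\gamma(y,f)=\{y\}\cup\{\lambda:f(\lambda)\ge\gamma\}.$$

**Lemma 3.2.** A nonempty set $\Lambda$ is a $\gamma$-cover if and only if it meets every $S_\gamma(y,f)$. In polynomial time one can confirm this or find a set that it misses. The same holds for identifying covers, with $f(\lambda)>0$ in place of $f(\lambda)\ge\gamma$.

*Proof.* For $y\notin\Lambda$, the minimax theorem gives
$$\max_{w\in\Delta(\Lambda)}\ \min_{z\ne y}\ \sum_\lambda w_\lambda a_{y,z}(\lambda)=\min_{f\in\mathcal F_y}\ \max_{\lambda\in\Lambda}f(\lambda).$$
A linear program computes this value and a minimizing $f$. ∎

## 4 Theoretical Results

**Questions.** We address three questions.

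1. How close to the fewest classes can an efficient algorithm come?
2. Can any efficient algorithm do better?
3. What happens when classes arrive at random or are chosen under a budget?

### 4.1 Near-Optimal Label Subspaces

**Theorem 4.1 (Class selection).** Given $(\mathcal Y,d)$ and a rational $\gamma\in[0,1]$, a Las Vegas algorithm finds each of the following in expected polynomial time:

1. a $\gamma$-cover of size $O(\kappa_\gamma\,\rho\log N)$;
2. for $\gamma>0$, a $\gamma/2$-cover of size $O(\kappa_\gamma\,\gamma^{-2}\log^2N)$;
3. for $\gamma>0$ and $d$ of negative type, a $\gamma/2$-cover of size $O(\kappa_\gamma\,\gamma^{-1}\log N)$.

It also finds an identifying cover within a factor $O(\rho\log N)$ of the smallest. All hidden constants are universal.

Part 3 applies to phylogenetic trees such as WordNet and to class embeddings of any dimension. The proof (Appendix B) rests on the following fact: the sets in Lemma 3.2 can be replaced by a small family.

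**Lemma 4.2 (Brackets).** There is a family $\mathcal B$ of at most $e^H$ sets such that every $y$ and $f\in\mathcal F_y$ have some $B\in\mathcal B$ with
$$S_\gamma(y,f)\subseteq B\subseteq S_{\gamma/2}(y,f).$$
In the three cases of Theorem 4.1 one may take $H=O(\rho\log N)$, $O(\gamma^{-2}\log^2N)$, and $O(\gamma^{-1}\log N)$, respectively. In the first case one may take $B=S_\gamma(y,f)$.

### 4.2 Optimality

Our main theorem shows that all three exponents are correct.

**Theorem 4.3 (Matching hardness).** Fix rational numbers $0<\varepsilon<\theta\le1$. It is NP-hard to distinguish between the following cases:

- **Yes:** there is a $\gamma$-cover of size at most $N^{\varepsilon}$.
- **No:** no set of at most $N^{\theta-\varepsilon}$ labels is a locus cover.

This holds in each of two settings:

**(a)** $d$ is the path metric of an unweighted graph of diameter at most $8$, every vertex is a label, and $\gamma=N^{-\theta/2}$.

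**(b)** The labels are unit vectors in a Euclidean space of dimension $r\le N^\theta$, and $\gamma=N^{-\theta}$. Moreover, in the No case every set of at most $N^{\theta-\varepsilon}$ labels has a locus of size at most $N^\theta$.

**Corollary 4.4.** Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds locus covers of size

- $\kappa_\gamma\,\gamma^{-2+\varepsilon}\operatorname{polylog}N$ in unweighted graphs, or
- $\kappa_\gamma\,\gamma^{-1+\varepsilon}\operatorname{polylog}N$ or $\kappa_\gamma\, r^{1-\varepsilon}\operatorname{polylog}N$ in $\mathbb R^r$.

In both settings, minimum locus covers and minimum identifying covers are NP-hard to approximate within $N^{1-\varepsilon}$.

The reduction creates many *target* labels. A small observed set can reach them all only by containing the support of an approximate solution to a hard linear system. Other labels compete with the targets and test the equations.

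The two exponents come from the strength of these tests. An error spread over $M$ equations may be only $1/M$ in each, and this is what our Euclidean competitors detect. Competitors in a graph can test Hadamard combinations of the equations, one of which has error at least $1/\sqrt M$.

The exponents are not an artifact of polynomially small margins. Under the randomized exponential time hypothesis, they remain optimal for $\gamma\ge1/\operatorname{polylog}N$ (Appendix A.5).

### 4.3 Random and Active Selection

**Random Classes.** For a distribution $\mu$ on the labels, define its *depth* as $\alpha_\gamma=\min_{y,f}\mu(S_\gamma(y,f))$. The number of random classes needed is controlled by $1/\alpha_\gamma$.

**Corollary 4.5.** A set of $K$ independent draws from $\mu$ is a $\gamma$-cover with probability at most $K\alpha_\gamma$. It is a $\gamma/2$-cover with probability at least $1-e^{H-K\alpha_\gamma}$.

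*Proof.* A $\gamma$-cover must meet a set of measure $\alpha_\gamma$. Conversely, it suffices to meet every $B\in\mathcal B$ of measure at least $\alpha_\gamma$. Each such set is missed with probability at most $e^{-K\alpha_\gamma}$. ∎

**Selection under a Budget.** The optimal next-class rule of [1] has no efficient analogue for many classes.

**Corollary 4.6.** For every $\varepsilon>0$, maximizing $|\Pi(\Lambda)|$ subject to $|\Lambda|\le K$ is NP-hard to approximate within $N^{1-\varepsilon}$, even for unit vectors.

*Proof.* Take a rational $0<\theta<\min\{\varepsilon,1\}$. Apply Theorem 4.3(b) with $\theta/3$ in place of $\varepsilon$, and set $K=\lfloor N^{\theta/3}\rfloor$. The optimum is either $N$ or at most $N^\theta$. ∎

## 5 Conclusion

We determined the polynomial dependence of class selection on margin and dimension. Efficient selection costs a factor of about $\gamma^{-2}$ in general label metrics, $\gamma^{-1}$ in metrics of negative type, and $r$ in $\mathbb R^r$. Without a margin or a dimension bound, the worst-case guarantee of observing every class is nearly the best possible.

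## References

[1] N. Roberts, X. Li, D. Adila, S. Cromp, T.-H. Huang, J. Zhao, F. Sala. Geometry-aware adaptation for pretrained models. arXiv:2307.12226.

[2] M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[3] T. Nye, X. Tang, G. Weyenberg, R. Yoshida. Principal component analysis and the locus of the Fréchet mean in the space of phylogenetic trees. *Biometrika*, 2017.

[4] M. Norouzi et al. Zero-shot learning by convex combination of semantic embeddings. ICLR, 2014.

[5] K. Clarkson. Algorithms for polytope covering and approximation. WADS, 1993.

[6] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

[7] A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. SODA, 2016.

[8] L.-A. Gottlieb, A. Kontorovich, P. Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368.

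[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[10] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[11] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[12] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.

[13] V. Mirrokni, R. Paes Leme, A. Vladu, S. C. Wong. Tight bounds for approximate Carathéodory and beyond. arXiv:1512.08602.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[15] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

[16] E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 1998.

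[17] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.

[18] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[19] I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

[20] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.

[21] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 2001.

[22] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

---

Appendix A proves Lemma 4.2 and Theorem 4.3. Appendix B gives the algorithm and proves Theorem 4.1. Appendix C discusses limitations.

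## A Deferred Proofs

### A.1 Proof of Lemma 4.2 (brackets)

**Rank.** All functions $f-\gamma$ lie in one vector space of dimension at most $\rho+1$. The sets on which they are nonnegative therefore have VC dimension at most $\rho+1$. By Sauer's lemma there are at most $N(N+1)^{\rho+1}$ sets $S_\gamma(y,f)$. The same count holds with strict inequalities.

In the other two cases we construct a small family of functions $g$ that approximates every $f$ within $\gamma/4$ in the supremum norm. The sets $B=\{y\}\cup\{g\ge3\gamma/4\}$ then have the required property.

**Arbitrary metrics.** Regard $f\in\mathcal F_y$ as the expectation of a random $a_{y,z}$. By Hoeffding's inequality and a union bound over $\lambda$, some average of $m=\lceil32\gamma^{-2}\ln(4N)\rceil$ samples is within $\gamma/4$ of $f$ everywhere. There are at most $N^{m+1}$ such averages.

**Negative type.** Write $d(y,z)=D\|\phi_y-\phi_z\|^2$. Translate one point to the origin, so that $\|\phi_y\|\le1$ for all $y$. The vectors
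$$p_z=(\|\phi_z\|^2,\,1,\,-\sqrt2\phi_z),\qquad q_\lambda=(1,\,\|\phi_\lambda\|^2,\,\sqrt2\phi_\lambda)$$
have norm at most $2$, and $\langle p_z,q_\lambda\rangle=d(z,\lambda)/D$. Hence $a_{y,z}(\lambda)=32\langle u_{y,z},v_\lambda\rangle$, where
$$u_{y,z}=\tfrac18(p_z\otimes p_z-p_y\otimes p_y),\qquad v_\lambda=\tfrac14\,q_\lambda\otimes q_\lambda$$
have norm at most $1$. Each $f\in\mathcal F_y$ thus has the form $f(\lambda)=32\langle u,v_\lambda\rangle$ with $u\in\operatorname{conv}\{u_{y,z}\}_z$.

Put $\tau=\gamma/128$ and $m=\lceil1/\tau\rceil$. An average of $m$ independent samples with mean $u$ has expected squared error at most $1/m$. Choose an average $\bar u$ with $\|u-\bar u\|^2\le\tau$.

While some $\lambda$ has $|\langle u-\bar u,v_\lambda\rangle|>\tau$, add $\pm\tau v_\lambda$ to $\bar u$, using the sign of this inner product. Each step reduces $\|u-\bar u\|^2$ by more than $\tau^2$, so there are at most $m$ steps. At the end, $g(\lambda)=32\langle\bar u,v_\lambda\rangle$ is within $\gamma/4$ of $f$. There are at most $N^{m+1}(2N+1)^m$ possible outcomes. ∎

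### A.2 A hard linear system

**Lemma A.1.** Fix a rational $\delta\in(0,1)$. From a 3-CNF formula one can compute in polynomial time an integer $M$ and a $\{0,\pm1\}$ matrix $A$ with at most $M$ rows and at most $M$ columns. The rows are partitioned into at most $M^\delta$ blocks, and each column has at most one nonzero entry per block. Moreover:

- If the formula is satisfiable, then $Ax=0$ for the uniform distribution $x$ on some set of between $32$ and $M^\delta$ columns.
- Otherwise, every probability vector $x$ with at most $M^{1-\delta}$ nonzero entries satisfies $\|Ax\|_1\ge M^{-\delta}$.

We use one external result.

**Theorem A.2 ([22, Theorem 3.3]).** Let $E$ be irreducible of degree $n$ over $\mathbb F_q$, and let $h,b$ be positive integers. For a polynomial $P$ of degree less than $n$ and $\xi\in\mathbb F_q$, define
$$G_\xi(P)=\big((P^{h^j}\bmod E)(\xi)\big)_{j=0}^{b-1}\in\mathbb F_q^b.$$
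Every set $W$ of at most $h^b$ such polynomials satisfies
$$\sum_\xi|G_\xi(W)|\ge\big(q-(n-1)(h-1)b\big)|W|.$$

**Parameters.** Let $b=\lceil80/\delta\rceil$. Pad the formula so that its number of variables $n$ is a power of two with $n\ge\max\{4b,1024\}$. It has at most $8n^3$ distinct clauses. Set
$$h=n^b,\quad q=n^{b+2},\quad L=h^b,\quad s=L/8,\quad Q=nL^4,\quad\eta=n^{-8},\quad\tau=\eta/q^b.$$
The fields $\mathbb F_q$ and $\mathbb F_Q$ have characteristic two, so they and $E$ can be constructed deterministically in polynomial time.

**Hashes.** Identify an assignment $a\in\mathbb F_2^n$ with the polynomial $\sum_{i=0}^{n-1}a_iX^i$. A *hash* is one of the following maps:

- a *coordinate* $a\mapsto a_i$;
- a *tag* $G_\xi$, for $\xi\in\mathbb F_q$;
- a *fingerprint* $a\mapsto a(\zeta)$, for $\zeta\in\mathbb F_Q$.

All hashes are $\mathbb F_2$-linear. For tags this holds because $h$ is a power of two. We need two facts.

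**(F1)** On any set of at most $L^2$ assignments, some fingerprint is injective. Indeed, each pair collides at fewer than $n$ points, and $Q=nL^4$.

**(F2)** If $|S_\xi|\le s$ for every $\xi$, then fewer than $L$ assignments satisfy $G_\xi(a)\in S_\xi$ for at least half of all $\xi$. Otherwise, a set $W$ of $L$ such assignments would have $\sum_\xi|G_\xi(W)|\le qs+qL/2=5qL/8$. Theorem A.2 gives at least $3qL/4$.

**Local systems.** A *probe* is a pair $(I,g)$, where $I$ is a dyadic interval of variables and $g$ is a hash. Its value at $a$ is $g(a_I)$, where $a_I$ is $a$ with the entries outside $I$ set to zero. The *root* is the interval of all variables.

A *frame* is a set of at most eight probes. A *view* of a frame is the list of its values at some assignment, subject to one restriction. If the frame contains the root coordinate probes of all variables in a clause, their values must satisfy that clause. The restriction of a view to a subframe is a view, and the empty frame has one view. All views can be listed in polynomial time by linear algebra.

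A *system* $\mu$ assigns a nonnegative measure $\mu_T$ to the views of each frame $T$. Its *mass* is the number $\mu_\emptyset$. Its *defect* is
$$\sum_{T'\subsetneq T}\big\|\mu_T|_{T'}-\mu_{T'}\big\|_1,$$
where $\mu_T|_{T'}$ denotes the marginal.

**Lemma A.3 (Spreading).** Suppose the formula is unsatisfiable. In any system of mass $1$ and defect at most $\eta$, some tag probe has more than $s$ values of measure at least $\tau$.

*Proof.* Suppose not. Then each tag probe $(I,G_\xi)$ has a set $S_{I,\xi}$ of at most $s$ values whose complement has measure at most $\eta$. Throughout, passing an event between a frame and a subframe changes its measure by at most $\eta$.

Let $W$ be a set of assignments supported on $I$. A view of $\{(I,g),(I,g')\}$ is *explained by $W$* if it equals $(g(a),g'(a))$ for some $a\in W$. Say that $W$ *explains $I$ with error $e$* if, for all hashes $g,g'$, possibly equal, the unexplained views have measure at most $e$.

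We show by induction that each interval of length $2^j$ is explained by at most $L$ assignments with error $2\eta(16^j-1)$. For $j=0$, take both assignments supported on the interval.

**Merging.** Let $W'$ and $W''$ explain the two halves of $I$ with error $e$. By (F1), choose a fingerprint $p$ that is injective on $W'\cup W''$. Given $g,g'$, consider the frame containing $g,g'$ on $I$ and $g,g',p$ on each half.

Outside a set of measure $4(e+\eta)$, the pairs $(p,g)$ and $(p,g')$ are explained on both halves. By injectivity, a single $a'\in W'$ explains both pairs on the first half, and a single $a''\in W''$ does so on the second. By linearity, the values on $I$ are $g(a'+a'')$ and $g'(a'+a'')$. Hence $W^\circ=W'+W''$ explains $I$ with error $e^\circ=4e+5\eta$.

**Pruning.** Let $W$ consist of those $a\in W^\circ$ with $G_\xi(a)\in S_{I,\xi}$ for at least half of all $\xi$. By (F2), $|W|<L$. Choose a new fingerprint $p$ that is injective on $W^\circ$. For $a\in W^\circ$, let $\nu(a)$ be the measure of the value $p(a)$ at the probe $(I,p)$.

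Fix $\xi$ and consider the frame $\{(I,p),(I,G_\xi)\}$. Suppose a view has first value $p(a)$, where $a\in W^\circ$ and $G_\xi(a)\notin S_{I,\xi}$. Then either the view is unexplained by $W^\circ$, or its second value lies outside $S_{I,\xi}$. Thus
$$\nu\{a:G_\xi(a)\notin S_{I,\xi}\}\le e^\circ+3\eta.$$
Averaging over $\xi$ gives $\nu(W^\circ\setminus W)\le2e^\circ+6\eta$.

Now consider the frame containing $g,g',p$ on $I$. If its $(g,g')$ part is unexplained by $W$, then $(p,g)$ or $(p,g')$ is unexplained by $W^\circ$, or the value of $p$ lies in $p(W^\circ\setminus W)$. So $W$ explains $I$ with error at most
$$2(e^\circ+\eta)+(2e^\circ+7\eta)+\eta=16e+30\eta.$$
This completes the induction.

**Checking clauses.** The root is explained by some $W$ with error $e\le2n^4\eta$. Choose $p$ injective on $W$ and define $\nu$ as above. Then $\nu(W)\ge1-\eta-e>1/2$.

For a clause, take the frame containing $p$ and the coordinates of that clause, all at the root. Every view satisfies the clause. If its fingerprint value is $p(a)$ for an $a\in W$ that falsifies the clause, then some fingerprint–coordinate pair is unexplained. These assignments therefore have $\nu$-measure at most $3e+4\eta$. Every assignment falsifies some clause, so
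$$\nu(W)\le8n^3(3e+4\eta)\le80/n<1/2,$$
a contradiction. ∎

*Proof of Lemma A.1.* A *history* is a sequence of pairs $(\pi,\sigma)$, where $\pi$ is a tag probe and $\sigma$ is a view of $\{\pi\}$. Its *type* is its sequence of probes.

For each history $u$ of length less than $b$, introduce variables for a system $\mu^u$. Define the mass of the extension of $u$ by $(\pi,\sigma)$ to be the variable $\mu^u_{\{\pi\}}(\sigma)$. If that extension has its own system, identify this variable with its mass variable.

The columns of $A$ are these variables. The rows are the entries of $\mu^u_T|_{T'}-\mu^u_{T'}$, over all $u$ and all $T'\subsetneq T$. Thus $\|Ax\|_1$ is the sum of all defects. Group the rows into blocks by the type of $u$ and the pair $(T,T')$. Each variable occurs at most once in a block, with coefficient $\pm1$.

**Size.** There are fewer than $n^{4b^2+3}$ probes, at most $n^{32b^2+25}$ pairs $T'\subseteq T$, and at most $n^{b^2+4b}$ types. Hence $R=n^{42b^2}$ bounds both the number of blocks and the number of type–frame pairs. A frame has at most $Q^8$ views, and a type has at most $q^{b^2}$ histories. We may therefore take
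$$M=n^{b^3+78b^2},\qquad\text{so that}\qquad M^\delta\ge n^{80b^2}.$$

**Satisfiable formulas.** Fix a satisfying assignment. Set a variable to $1$ if its history and its view both list the true values at that assignment, and to $0$ otherwise. This respects the identifications, and all defects vanish. The number of ones lies between $32$ and $R$. Normalize this vector.

**Unsatisfiable formulas.** Put $\omega=\tau s/2$, so that $n^{-2b-9}\le\omega\le\eta/2$. Suppose a probability vector $x$ has
$$\beta:=\|Ax\|_1<M^{-\delta}\le\frac{\omega^b}{2R}.$$
Let $m_0$ be the mass of the empty history. For a fixed type and frame, the sum of the corresponding variables differs from $m_0$ by at most $\beta$. This follows by telescoping along the type, which uses each block at most once. Therefore $1\le R(m_0+\beta)$. It follows that $m_0\ge1/(2R)$ and $\beta\le\omega^bm_0$.

Call a history of length $j$ *heavy* if its mass is at least $\tau^jm_0$. We claim that there are at least $(s/2)^j$ heavy histories of length $j$, for each $j\le b$. This is clear for $j=0$.

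For $j<b$, the number of heavy histories of length $j$ whose defect exceeds $\eta$ times their mass is at most
$$\frac{\beta}{\eta\tau^jm_0}\le\Big(\frac s2\Big)^j\frac{\omega^{b-j}}{\eta}\le\frac12\Big(\frac s2\Big)^j.$$
Every other heavy history of length $j$ has more than $s$ heavy extensions, by Lemma A.3 applied after rescaling. This proves the claim for $j+1$.

The masses of the histories of length $b$ are distinct variables. So $x$ has at least $(s/2)^b>n^{b^3-b}\ge M^{1-\delta}$ nonzero entries. ∎

In the next two lemmas, $A$, $M$ and $\delta$ are those of Lemma A.1, and $J>M$ is an even integer. By padding, we may assume that $M$ exceeds any fixed constant. Both constructions take time polynomial in $J$.

### A.3 Unit vectors

**Lemma A.4.** One can construct a label space of $\Theta(J)$ unit vectors in dimension $O(M+\log^2J)$, with rational inner products, that has the following properties.

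- If the formula is satisfiable, there is a cover of size $M^\delta+O(\log^2J)$ and margin $\Omega(M^{-1-2\delta}/\sqrt{\log J})$.
- Otherwise, every set of at most $M^{1-\delta}$ labels fails to be a locus cover, and its locus has size $O(M+\log^2J)$.

*Proof.* **Construction.** There are three classes of main labels. The class $C$ has one label per column of $A$. The class $Z$ has two labels $(i,\pm)$ per row $i$. The class $T$ has $J$ targets.

Let $\ell=O(\log J)$ be a power of four with $\ell\ge\max\{64,\,8\log_2(2J)\}$. For each class $X$, add $\ell^2$ *address labels* $(X,j,k)$, where $j,k\in\mathbb F_\ell$. Give the members $v$ of $X$ distinct polynomials $P_v$ over $\mathbb F_\ell$ of degree less than $\ell/8$. Let $\operatorname{ad}(v)=\{(X,j,P_v(j)):j\in\mathbb F_\ell\}$.

Take mutually orthonormal vectors $u_0,u_1$, $e_i$ for each row $i$, and $e_\alpha$ for each address label $\alpha$. Put
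$$\chi_v=\ell^{-1/2}\sum_{\alpha\in\operatorname{ad}(v)}e_\alpha.$$
These are unit vectors whose pairwise inner products lie in $[0,1/8]$.

Let $B\le M^\delta$ be the number of blocks. Choose a rational $\xi\in[M^{-1-2\delta}/16,\,M^{-1-2\delta}/8]$. Define $\sigma>0$ by $\sigma^2=15/16-(3/4+\xi)^2$, which lies in $(1/4,3/8)$. Assign vectors as follows.

| Label | Vector |
|---|---|
| column $c$ | $\frac14u_0+\frac14\chi_c+\frac1{2B}\sum_iA_{ic}e_i$ |
| row label $z=(i,\pm)$ | $\frac34u_0+\frac12u_1+\frac14\chi_z\pm\frac18e_i$ |
| target $t$ | $(\frac34+\xi)u_0+\frac14u_1+\sigma\chi_t$ |
| address $\alpha$ of $C$ or $Z$ | $e_\alpha$ |
| address $\alpha$ of $T$ | $\frac12u_1+\sigma e_\alpha$ |

All these vectors have norm at most $1$. Complete each shorter vector to a unit vector using a private coordinate. Targets need no such coordinate, so the dimension is as stated. All inner products are rational.

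Call $\langle v,\sum_\lambda w_\lambda\lambda\rangle$ the *score* of $v$. The objective $\Psi_w(v)$ equals $2$ minus twice the score, and $D\le2$. A score gap of $g$ therefore gives margin at least $g/2$.

**Satisfiable formulas.** Observe all address labels and the support of the solution $x$.

For $v\in C\cup Z$, use uniform weights on $\operatorname{ad}(v)$. Then $v$ scores $1/(4\sqrt\ell)$. Other members of its class score at most $1/(32\sqrt\ell)$, address labels score at most $1/\ell$, and all remaining labels score $0$. The gap is at least $1/(8\sqrt\ell)$.

For a target $t$, we mix two weight vectors.

- Under $x$, every target scores $3/16+\xi/4$ and every row label scores $3/16$. Columns score at most $1/16+1/16+1/32$, because $Ax=0$ and $x_c\le1/32$. Address labels score at most $1/32$.
- Under uniform weights on $\operatorname{ad}(t)$, all scores lie in $[0,1]$. The target $t$ leads the other targets by at least $7\sigma^2/(8\sqrt\ell)\ge1/(5\sqrt\ell)$.

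Give the second vector weight $\xi/16$. Then $t$ leads the non-targets by at least $\xi/8$ and the other targets by at least $\xi/(80\sqrt\ell)$.

**Unsatisfiable formulas.** Let $|\Lambda|\le M^{1-\delta}$. Suppose that a target $t\notin\Lambda$ has maximum score for some $w\in\Delta(\Lambda)$. For every row label $z$,
$$\langle z-t,\lambda\rangle\ge\begin{cases}
1/64-\xi&\text{if $\lambda$ is another target},\\
7/64-\xi&\text{if $\lambda$ is a row label},\\
5/64&\text{if $\lambda$ is an address of $T$},\\
0&\text{if $\lambda$ is an address of $C$ or $Z$}.
\end{cases}$$

If $w$ gives no weight to columns, it must therefore be supported on addresses of $C$ and $Z$. But then $t$ scores $0$, while every support label has positive score. So $w$ gives positive weight to columns. Let $x$ be its normalized restriction to them.

No non-column label favors $t$ over $z$. For $z=(i,\pm)$, this implies
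$$0\le\sum_cx_c\langle t-z,c\rangle=\frac\xi4\mp\frac{(Ax)_i}{16B}.$$
Hence $\|Ax\|_1\le4B\xi M<M^{-\delta}$, contradicting Lemma A.1. The locus thus contains no unobserved target, which proves both assertions. ∎

### A.4 Unweighted graphs

**Lemma A.5.** One can construct an unweighted graph with $\Theta(J)$ vertices and diameter at most $8$ that has the following properties.

- If the formula is satisfiable, there is a cover of size $M^\delta+O(\log J)$ and margin $\Omega(\min\{M^{-1/2-2\delta},1/\log J\})$.
- Otherwise, no set of at most $M^{1-\delta}$ vertices is a locus cover.

*Proof.* **Stronger tests.** Pad each block of $A$ with zero rows up to the next power of two, and multiply it by a Sylvester–Hadamard matrix $\mathsf H$. The resulting matrix $A'$ has at most $2M$ rows. Its entries lie in $\{0,\pm1\}$, because each column has at most one nonzero entry per block.

We have $\|\mathsf Hv\|_\infty\ge\|v\|_2$ for every $v$. In the unsatisfiable case, consider a probability vector $x$ with at most $M^{1-\delta}$ nonzero entries. Some block of $Ax$ has $\ell_1$ norm at least $M^{-2\delta}$, so
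$$\|A'x\|_\infty\ge M^{-1/2-2\delta}.\tag{1}$$

**Adding slack.** Let $p$ be least with $2^p>M^{1/2+2\delta}$. Add variables $v_0,\dots,v_p$. Let $G$ be the $\{0,\pm1\}$ matrix whose rows are the linear forms
$$v_0\pm(A'x)_i,\qquad v_j-\sum_{k<j}v_k\quad(1\le j\le p),\qquad\sum_cx_c-\sum_{j=0}^pv_j.$$
Put $\beta=1/(2^{p+2}-1)\ge M^{-1/2-2\delta}/8$. The matrix $G$ has two properties.

**(G1)** If the formula is satisfiable, some probability vector $w^*$ with at most $M^\delta+p+1$ nonzero entries satisfies $Gw^*\ge\beta$ in every row. To obtain it, scale the solution $x$ to total mass $2^{p+1}\beta$ and set $v_j=2^j\beta$.

**(G2)** Otherwise, no nonzero vector $(x,v)\ge0$ with at most $M^{1-\delta}$ nonzero entries makes all rows nonnegative. Such a vector would satisfy $\|x\|_1\ge\sum_jv_j\ge2^pv_0\ge2^p\|A'x\|_\infty$. In particular $x\neq0$, and this contradicts (1).

**Construction.** The graph is built in five steps.

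1. The class $C$ contains copies $(c,k)$, $k\in\mathbb Z_{16}$, of each column of $G$. The class $Z$ contains copies $(i,k')$, $k'\in\mathbb Z_{16}$, of each row. Join $(i,k')$ to $(c,k)$ when $(k-k')\bmod16<10-G_{ic}$.
2. Each $z\in Z$ forms a triangle with two new *connectors* $z^1,z^2$. The connectors form the class $Q$.
3. Each of $J$ targets $t$ is joined to three new *ports* $t^+,t^-,t^0$. Join $t^+$ to all $(c,k)$ with $k$ even, and $t^-$ to all with $k$ odd. The ports $t^\pm$ form the class $P$, and the ports $t^0$ form the class $P_0$.
4. Choose a sufficiently large even $\ell=O(\log J)$. For each class $X\in\{C,Z,Q,P,P_0\}$, add a set $\mathsf A_X$ of address vertices indexed by $[\ell]\times\{0,1\}$. Give the members of $X$ distinct binary words of length $\ell$, in complementary pairs. Join each $v\in X$ to the set $\operatorname{ad}(v)$ of $\ell$ addresses specified by its word. In $C$, give the sixteen copies of one fixed column eight complementary pairs.
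5. Join each address in $\mathsf A_P\cup\mathsf A_{P_0}$ to every $z^1$ if its position is at most $\ell/2$, and to every $z^2$ otherwise.

Each $z\in Z$ is adjacent to between $9$ and $11$ copies of every column. Hence $z$ has neighbors of both parities. It also shares a neighbor with every other vertex of $Z$ and with every vertex of $\mathsf A_C$.

Every target is at distance $2$ from all of $C$. Vertices of $Z$ and $C$ have no common neighbor, and they are joined by a path of length $3$ through a port. Their distance is therefore $1$ or $3$. Summing over $k$ with $k'$ fixed, or over $k'$ with $k$ fixed, gives
$$\sum\big[d^2((i,k'),(c,k))-4\big]=-3(10-G_{ic})+5(6+G_{ic})=8G_{ic}.\tag{2}$$

**Unsatisfiable formulas.** Fix a target $t$ and any $z\in Z$. The vertices at distance $2$ from $t$ lie in $C\cup\mathsf A_P\cup\mathsf A_{P_0}$. Those at distance $3$ lie in $Z\cup\mathsf A_C\cup P\cup P_0\cup Q$. Together with the edge list, this gives the following bounds. The two numbers in the last column hold in some order.

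| $\lambda$ | $d(t,\lambda)\ge$ | $d(z,\lambda)\le$ | $d(z^1,\lambda),\,d(z^2,\lambda)\le$ |
|---|---|---|---|
| $\mathsf A_P\cup\mathsf A_{P_0}$ | 2 | 2 | 1, 2 |
| ports of other targets | 3 | 3 | 2, 2 |
| $Q$ | 3 | 3 | 2, 3 |
| $\mathsf A_Q$ | 4 | 4 | 3, 4 |
| other targets | 4 | 3 | 3, 3 |
| $Z\cup\mathsf A_C$ | 3 | 2 | 3, 3 |
| $\mathsf A_Z$ | 4 | 3 | 4, 4 |

These bounds hold for every formula. In particular, every vertex is within distance $4$ of $z$, so the diameter is at most $8$.

Let $|\Lambda|\le M^{1-\delta}<J$. Choose $t$ so that neither $t$ nor any of its ports lies in $\Lambda$. Suppose that $t$ minimizes $\Psi_w$ for some $w\in\Delta(\Lambda)$.

If $w$ gives no weight to $C$, the table yields $\Psi_w(z)+\Psi_w(z^1)+\Psi_w(z^2)<3\Psi_w(t)$, a contradiction. Otherwise, put $\bar w_c=\sum_kw_{(c,k)}$. By the table and (2), every row $i$ satisfies
$$0\le\sum_{k'}\big[\Psi_w((i,k'))-\Psi_w(t)\big]\le8(G\bar w)_i.$$
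This contradicts (G2).

**Satisfiable formulas.** Observe all address vertices and all copies of the columns in the support of $w^*$. This set has size at most $16R+O(\log J)\le M^\delta+O(\log J)$, where $R$ is the support bound from the proof of Lemma A.1.

For $v$ in one of the five classes, use uniform weights on $\operatorname{ad}(v)$. The objective at $v$ is $1$. No other vertex is adjacent to all of $\operatorname{ad}(v)$, so any other vertex outside this set has objective at least $1+3/\ell$. Address vertices are pairwise nonadjacent, so a vertex inside it has objective at least $4(\ell-1)/\ell$.

For a target $t$, let $w'$ spread $w^*$ evenly over the copies of each column. Let $w''$ be uniform on $\operatorname{ad}(t^0)$. Use $w=\frac23w'+\frac13w''$, for which $\Psi_w(t)=4$. The other vertices satisfy the following bounds.

| Vertex | $\Psi_{w'}\ge$ | $\Psi_{w''}\ge$ | $\Psi_w-4\ge$ |
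|---|---|---|---|
| other targets | $4$ | $4+5/\ell$ | $5/(3\ell)$ |
| $Z$ | $4+\beta/2$ | $4$ | $\beta/3$ |
| $P$ | $5$ | $4$ | $2/3$ |
| $Q$ | $89/16$ | $5/2$ | $1/2$ |
| $C$ | $15/4$ | $9$ | $3/2$ |
| $\mathsf A_C$ | $1$ | $16$ | $2$ |
| $\mathsf A_Z\cup\mathsf A_P$ | $4$ | $13/2$ | $5/6$ |
| $P_0\cup\mathsf A_{P_0}\cup\mathsf A_Q$ | $9$ | $0$ | $2$ |

We justify the entries as follows.

- For another target $t'$, the words of $t'^0$ and $t^0$ differ in some position.
- The bound on $\Psi_{w'}$ for $Z$ follows from (2) and (G1).
- A port in $P$ is at distance at least $3$ from half of the copies of each column.
- A connector is at distance $2$ from at most $11$ copies of each column, and at least $3$ from the rest. It is adjacent to exactly half of $\operatorname{ad}(t^0)$.
- The class $C$ is independent, and each of its vertices has $w'$-weight at most $1/16$.
- The class $C$ is at distance at least $3$ from $P_0\cup\mathsf A_{P_0}\cup\mathsf A_Q$. All neighbors of $\mathsf A_C$ lie in $C$.
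- A vertex of $\mathsf A_Z\cup\mathsf A_P$ shares a neighbor with at most half of $\operatorname{ad}(t^0)$.

Dividing the gaps by $D^2\le64$ gives the stated margin. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Take $\delta=\varepsilon/8$ and an even $J=\Theta(M^{(1+6\delta)/\theta})$. Both constructions then run in polynomial time and give $N^\theta=\Theta(M^{1+6\delta})$. For large $M$, the following statements hold.

- The Yes covers have size at most $N^\varepsilon$.
- Their margins exceed $N^{-\theta/2}$ in Lemma A.5 and $N^{-\theta}$ in Lemma A.4.
- We have $M^{1-\delta}\ge N^{\theta-\varepsilon}$, because $(1-\delta)/(1+6\delta)\ge1-7\delta$.
- The dimension and the locus bound in Lemma A.4 are at most $N^\theta$.

These are the assertions of the theorem. ∎

*Proof of Corollary 4.4.* Apply Theorem 4.3 with $\theta=1$ and with a rational $\varepsilon'<\min\{\varepsilon,1\}/4$ in place of $\varepsilon$. On Yes instances, each of the stated algorithms would return a locus cover of size less than $N^{1-\varepsilon'}$. No instances have no such cover. The Yes covers are identifying, and every identifying cover is a locus cover. The same gap therefore applies to both minimization problems. ∎

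**Polylogarithmic margins.** Take instead $J=2^{\lceil\sqrt n\rceil}$, where $n$ is the number of variables. Then $M=(\log N)^{O(1)}$ and $\log^2J=O(M^\delta)$. The gap in cover size is $\Omega(M^{1-2\delta})$. The margins are $\Omega(M^{-1/2-2\delta})$ for graphs and $\Omega(M^{-1-3\delta})$ for unit vectors.

For small enough $\delta$, a polynomial-time algorithm with factor $\gamma^{-2+\varepsilon}$ or $\gamma^{-1+\varepsilon}$, respectively, would decide 3-SAT in time $2^{O(\sqrt n)}$. The randomized exponential time hypothesis thus rules out these factors even when $\gamma\ge(\log N)^{-C}$, for a constant $C$ depending on $\varepsilon$.

## B Algorithm and Time Complexity Analysis

Let $H$ be the smallest applicable bound from Lemma 4.2. The rank bound always applies, so $H=O(N\log N)$. Set $\gamma'=\gamma$ if the rank bound is used, and $\gamma'=\gamma/2$ otherwise. For part 1 of Theorem 4.1, always use the rank bound.

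**Algorithm 1 (Class selection by reweighting).** For $k=1,2,4,\dots$, give every label weight $1$. Repeat the following steps until more than $4k\log_2N$ *updates* have been made for this $k$.

1. Form $\Lambda$ from $\lceil2k(H+1)\rceil$ independent draws, with probabilities proportional to the weights.
2. If $\Lambda$ is a $\gamma'$-cover, return it. Otherwise, use Lemma 3.2 to find a set $S_{\gamma'}(y,f)$ that $\Lambda$ misses.
3. If $S_\gamma(y,f)$ carries at most a $1/(2k)$ fraction of the total weight, make an update by doubling the weight of each of its labels.

*Proof of Theorem 4.1.* Any returned set is a $\gamma'$-cover.

With probability at least $1-1/e$, the sample meets every $B\in\mathcal B$ of relative weight greater than $1/(2k)$. Suppose that this happens and that Step 2 does not return. The bracket between $S_\gamma(y,f)$ and $S_{\gamma'}(y,f)$ is then missed, so it has relative weight at most $1/(2k)$. Step 3 therefore makes an update. Each update or return thus takes $O(1)$ expected iterations.

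Suppose that $k\ge\kappa_\gamma$. By Lemma 3.2, every update doubles the weight of some member of a fixed optimal $\gamma$-cover. After $u$ updates,
$$2^{u/k}\le\text{total weight}\le N\Big(1+\frac1{2k}\Big)^u\le N\,2^{3u/(4k)}.$$
Hence $u\le4k\log_2N$, and the algorithm never moves past this value of $k$.

It therefore returns with $k<2\kappa_\gamma$, and its output has size $O(\kappa_\gamma H)$. It makes $O(N\log N)$ iterations in expectation, each solving at most $N$ linear programs of polynomial size. For identifying covers, use the rank bound and the strict inequalities of Lemma 3.2. ∎

## C Limitations

A cover guarantees that suitable weights exist for every label. As in [1], it does not guarantee that a particular trained classifier produces those weights.

Our bounds are tight in their polynomial exponents; we have not determined the best logarithmic factors. The lower bounds are worst-case statements for graphs and Euclidean embeddings. Phylogenetic trees satisfy Theorem 4.1(3), but they may admit better algorithms.
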